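\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\logit}{\operatorname{logit}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{An $(\epsilon,\delta)$-approximation scheme for the mean under bounded relative variance with failure probability within a factor of four of optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider estimating a mean $\mu>0$ to relative error $\epsilon$ from $n$ samples whose standard deviation is at most $c\mu$. Huber showed that $(2+o(1))c^2\epsilon^{-2}\ln(1/\delta)$ samples give failure probability $\delta$ as $\epsilon$ and $\delta$ tend to zero. We determine the best possible failure probability up to a constant factor, without taking any limit. Let $R_n$ be the error of the best test between two explicit coins from $n$ flips. Every estimator has worst-case failure probability at least $R_n$. For nonnegative samples we give an estimator that fails with probability at most $4R_n$, for all $n$, $c$ and $\epsilon$. For samples of either sign the same holds with a larger constant, which is absolute when $\epsilon\le\min\{c,1/2\}$. The optimal number of samples is therefore $[\ln(1/\delta)-\frac12\ln\ln(1/\delta)+O(1)]/C$, where $C$ is the Chernoff information of the two coins.
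\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be iid with unknown mean $\mu>0$ and unknown standard deviation $\sigma$, and let $c>0$ be a known constant with
\begin{equation}\label{EQN:bounded}
\sigma\le c\mu .
\end{equation}
Fix $0<\epsilon<1$. The \emph{failure probability} of an estimate $\hat\mu$ is $\prob(|\hat\mu-\mu|>\epsilon\mu)$. If it is at most $\delta$ for every distribution under consideration, then $\hat\mu$ is an \emph{$(\epsilon,\delta)$-approximation}. Estimates may be randomized, and their cost is the number of samples they use.

This paper finds the smallest failure probability that $n$ samples can guarantee, up to a constant factor. The question is the last step of many approximate counting algorithms. In those algorithms the samples are nonnegative and expensive to produce.

The classical solution is the median of means~\cite{ny,jvv}. Building on Catoni's $M$-estimator~\cite{catoni}, Huber~\cite{huber17} gave a scheme that uses
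\[
\frac{2c^2\epsilon^{-2}\ln(4/\delta)}{1-\epsilon}+O\big((1+c^2)\epsilon^{-1}\ln(2/\delta)\big)
\]
samples. For nonnegative samples he later reduced this to $\lceil 2(c^2\epsilon^{-2}+1)(1-\epsilon^2)^{-1}\ln(2/\delta)\rceil$ in~\cite{huber19}. That is the best earlier bound we know for this problem.

More is known about absolute error. Lee and Valiant~\cite{lv} attained the leading constant $2$ without knowledge of the variance. Degenne and Mathieu~\cite{dm} derived lower bounds from Nishiyama's inequality for the Hellinger distance~\cite{nish20}, and gave an estimator with the same exponent. The closest work to ours is by van Parys and Zwart~\cite{vpz}. For a known variance bound $\sigma^2$ and margin $\Delta$, they bound each tail of an $M$-estimator by $(1+\Delta^2/\sigma^2)^{-n/2}$, and prove that this exponential rate is optimal.

These results identify a leading constant or an exponential rate. They leave an unbounded ratio between the upper and lower bounds on the failure probability. Moreover, the rate theorem of~\cite{vpz} concerns symmetric location classes and does not cover~\eqref{EQN:bounded}. The scheme given here has three features.
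\begin{itemize}
\item For nonnegative samples, its failure probability is within a factor of $4$ of the best possible for every $n$, $c$ and $\epsilon$.
\item For fixed $c$ and $\epsilon$, it uses only a bounded number of samples more than the optimum, however small $\delta$ is. For the schemes of~\cite{huber17,huber19}, this excess grows linearly in $\ln(1/\delta)$.
\item For nonnegative samples it does not need independence.
\end{itemize}

The results are stated in terms of two coins, with probabilities of heads
\begin{equation}\label{EQN:pq}
p=\frac12-\frac{c^2+\epsilon}{2D},\qquad q=\frac12-\frac{c^2-\epsilon}{2D},\qquad\text{where } D=\sqrt{(1+c^2)(c^2+\epsilon^2)}.
\end{equation}
Let $P_n(j)$ and $Q_n(j)$ be the probabilities of $j$ heads in $n$ flips of the two coins. Set
\[
R_n=\frac12\sum_{j=0}^n\min\{P_n(j),Q_n(j)\},\qquad
H_n=\sum_{j=0}^n\frac{2P_n(j)Q_n(j)}{P_n(j)+Q_n(j)}.
\]
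Thus $R_n$ is the error of the best test between the coins when they are equally likely.

\begin{theorem}\label{THM:upper}
For all $c>0$, $0<\epsilon<1$ and $n\ge1$, there is an estimate $\hat\mu$ with the following property. Suppose $X_1,\ldots,X_n$ are nonnegative, and that given the earlier samples each has mean $\mu$ and variance at most $c^2\mu^2$. Then
\[
\prob(|\hat\mu-\mu|>\epsilon\mu)\le H_n\le\min\big\{4R_n,\ (1+\epsilon^2/c^2)^{-n/2}\big\}.
\]
\end{theorem}

In particular, $\lceil 2\ln(1/\delta)/\ln(1+\epsilon^2/c^2)\rceil\le\lceil(2c^2\epsilon^{-2}+1)\ln(1/\delta)\rceil$ samples suffice. Even this simplified count improves on~\cite{huber19} for all parameters, before rounding. For $c=1$, $\epsilon=0.1$ and $\delta=0.05$, the counts in~\cite{huber17} and~\cite{huber19} are $1454$ and $753$, while this one is $603$.

No estimate can improve on Theorem~\ref{THM:upper} by more than a factor of $4$.

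\begin{theorem}\label{THM:lower}
For all $c$, $\epsilon$ and $n$, every estimate based on $n$ iid samples has worst-case failure probability at least $R_n$. This holds even over positive two-valued distributions with $\sigma=c\mu$.
\end{theorem}

The sign condition, which is absent from~\cite{huber17}, can be removed at the cost of a larger constant.

\begin{theorem}\label{THM:signed}
For all $c$, $\epsilon$ and $n$, there is an estimate with failure probability at most $KR_n$ for all iid real-valued samples satisfying~\eqref{EQN:bounded}. The constant $K$ is absolute when $\epsilon\le\min\{c,1/2\}$. Otherwise it depends only on $c$ and $\epsilon$.
\end{theorem}

Together these give the optimal number of samples. The Chernoff information~\cite{chernoff} of the coins is
\[
C=-\ln\min_{0\le x\le1}\big[p^{1-x}q^x+(1-p)^{1-x}(1-q)^x\big].
\]

\begin{theorem}\label{THM:count}
Let $\delta\le1/4$. For either nonnegative or real-valued iid samples satisfying~\eqref{EQN:bounded}, the least number of samples in an $(\epsilon,\delta)$-approximation is
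\[
\frac{\ln(1/\delta)-\frac12\ln\ln(1/\delta)+O(1)}{C}.
\]
The implied constant is absolute when $\epsilon\le\min\{c,1/2\}$, and otherwise depends only on $c$ and $\epsilon$. For fixed $c$ and $\epsilon\to0$,
\[
1/C=2c^2\epsilon^{-2}+1-\tfrac29c^2+o(1).
\]
\end{theorem}

We do not know the best constant in place of $4$, and we have not computed $K$. The estimates also need more arithmetic than those of~\cite{huber17,huber19}, since they solve a monotone scalar equation at each step.

Section~\ref{SEC:algorithm} constructs the estimates and proves Theorems~\ref{THM:upper} and~\ref{THM:signed}. Section~\ref{SEC:lower} proves Theorems~\ref{THM:lower} and~\ref{THM:count}. Section~\ref{SEC:applications} gives applications, including the analogous result for absolute error.

\section{The Algorithm}\label{SEC:algorithm}

The algorithm rescales the samples so that they have the first two moments of coin flips, and then runs an extension of Bayes' rule on them.

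Several ingredients come from earlier work. Bounding a function of a sample by a quadratic is Catoni's device~\cite{catoni}. Nishiyama~\cite{nish20,nish22} showed that two-point distributions minimize certain divergences under mean and variance constraints. The use of the harmonic mean in $H_n$ was suggested by the concavity of the parallel sum of matrices~\cite{ad} and by Matsumoto's maximal $f$-divergences~\cite{matsumoto}. Bentkus~\cite{bentkus} compared tails of bounded martingales with binomial tails up to a constant. The new ingredient is an update rule that accepts unbounded inputs, loses nothing from one step to the next, and is monotone.

For $0<p<q<1$, put $A=q/p>1$ and $B=(1-q)/(1-p)<1$. For $0\le j\le k$ and $z\in[0,\infty]$, let
\[
\Lambda_k(j)=\frac{Q_k(j)}{P_k(j)}=A^jB^{k-j},\qquad
f_{k,z}(j)=\frac{z\Lambda_k(j)}{1+z\Lambda_k(j)},
\]
with $f_{k,\infty}=1$. This is the posterior probability of the $q$-coin after $k$ more flips, when the current odds are $z$. For a function $g$ on $\{0,\ldots,k\}$, define
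\[
U_k(g)=\sum_jP_k(j)g(j)^2,\qquad V_k(g)=\sum_jQ_k(j)(1-g(j))^2 .
\]
Write $u_k(z)=U_k(f_{k,z})$ and $v_k(z)=V_k(f_{k,z})$. The function $u_k$ is an increasing continuous bijection from $[0,\infty]$ to $[0,1]$.

Let $\clip(x)=\min\{1,\max\{0,x\}\}$. For any real $w$, define
\begin{equation}\label{EQN:update}
g_{k,z,w}=\clip\big(wf_{k,zA}+(1-w)f_{k,zB}\big),\qquad
T_k(z,w)=u_k^{-1}\big(U_k(g_{k,z,w})\big).
\end{equation}
Then $T_k(z,1)=zA$ and $T_k(z,0)=zB$, so on actual coin flips $T_k$ is Bayes' rule.

Now take $p$ and $q$ from~\eqref{EQN:pq}, and let $a=1+c^2-D$ and $b=1+c^2+D$. Draw one random variable $\xi$, uniform on $[1/4,3/4]$ and independent of the samples.
\begin{enumerate}
\item For a threshold $t>0$, set
\[
w_i=\frac{(1-\epsilon^2)X_i/t-a}{b-a},\qquad z_0=1,\qquad z_i=T_{n-i}(z_{i-1},w_i)\quad(1\le i\le n).
\]
Let $F=f_{0,z_n}(0)=z_n/(1+z_n)$. Set $\phi(t)=1$ if $F\ge\xi$, and $\phi(t)=0$ otherwise.
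\item Return $\hat\mu=\sup\{t>0:\phi(t)=1\}$. Return $0$ if this set is empty or unbounded.
\end{enumerate}
We assume exact real arithmetic. Evaluating $u_k$ takes $O(k+1)$ operations. Both the inversion in~\eqref{EQN:update} and, for nonnegative samples, the search over $t$ are monotone one-dimensional problems.

\subsection{The first step of the algorithm}

In this subsection $0<p<q<1$ are arbitrary, and $w_1,\ldots,w_n$ are arbitrary real inputs. The first lemma shows that passing from $g_{k,z,w}$ back to a posterior in~\eqref{EQN:update} costs nothing.

\begin{lemma}\label{LEM:frontier}
If $g$ takes values in $[0,1]$ and $U_k(g)=u_k(z)$, then $v_k(z)\le V_k(g)$.
\end{lemma}

\begin{proof}
If $z=0$ or $z=\infty$, then $g=f_{k,z}$. Otherwise, $P_k(j)y^2+zQ_k(j)(1-y)^2$ is minimized over $y$ at $y=f_{k,z}(j)$. Summing over $j$ gives $u_k(z)+zv_k(z)\le U_k(g)+zV_k(g)$.
\end{proof}

\begin{lemma}\label{LEM:monotone}
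The map $T_k(z,w)$ is nondecreasing in $z$ and in $w$. Hence $F$ is nondecreasing in each of $w_1,\ldots,w_n$.
\end{lemma}

\begin{proof}
Since $g_{k,z,w}\ge0$, it suffices to show that each value $g_{k,z,w}(j)$ is nondecreasing in both variables. For $w$ this follows from $f_{k,zA}\ge f_{k,zB}$.

For $z$, put $y=z\Lambda_k(j)$. Then $g_{k,z,w}(j)=\clip(G(y))$, where
\[
G(y)=w\frac{yA}{1+yA}+(1-w)\frac{yB}{1+yB}.
\]
If $0\le w\le1$, then $G$ is nondecreasing. For the other cases, note that $(1+yA)/(1+yB)$ increases with $y$, and write $x^+=\max\{x,0\}$. If $w>1$, then $G\ge0$ and
\[
1-\clip(G(y))=\frac{1}{1+yA}\left[w-(w-1)\frac{1+yA}{1+yB}\right]^+.
\]
Both factors are nonnegative and nonincreasing. If $w<0$, then $G\le1$ and
\[
\clip(G(y))=\frac{yB}{1+yB}\left[1-w+w\,\frac{A(1+yB)}{B(1+yA)}\right]^+.
\]
Both factors are nonnegative and nondecreasing. The endpoint $z=\infty$ follows by continuity.
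\end{proof}

The next lemma says that, as measured by $u_k$ and $v_k$, no random variable is worse than a coin flip with the same mean and at least the same variance.

\begin{lemma}\label{LEM:step}
If $W$ has mean $p$ and variance at most $p(1-p)$, then $\mean[u_k(T_k(z,W))]\le u_{k+1}(z)$. If $W$ has mean $q$ and variance at most $q(1-q)$, then $\mean[v_k(T_k(z,W))]\le v_{k+1}(z)$.
\end{lemma}

\begin{proof}
We have $f_{k+1,z}(j+1)=f_{k,zA}(j)$ and $f_{k+1,z}(j)=f_{k,zB}(j)$. Conditioning on the first flip therefore gives
\[
u_{k+1}(z)=pu_k(zA)+(1-p)u_k(zB),\qquad v_{k+1}(z)=qv_k(zA)+(1-q)v_k(zB).
\]
For all real $w$, $x$ and $y$,
\[
(wx+(1-w)y)^2=wx^2+(1-w)y^2+w(w-1)(x-y)^2.
\]
Clipping a number increases neither its distance from $0$ nor its distance from $1$. Let $d=f_{k,zA}-f_{k,zB}$. Then
\begin{align*}
u_k(T_k(z,w))=U_k(g_{k,z,w})&\le wu_k(zA)+(1-w)u_k(zB)+w(w-1)\sum_jP_k(j)d(j)^2,\\
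v_k(T_k(z,w))\le V_k(g_{k,z,w})&\le wv_k(zA)+(1-w)v_k(zB)+w(w-1)\sum_jQ_k(j)d(j)^2,
\end{align*}
where the second line begins with Lemma~\ref{LEM:frontier}. Either hypothesis on $W$ gives $\mean[W(W-1)]\le0$. Taking expectations in the corresponding line finishes the proof.
\end{proof}

The uniform threshold $\xi$ saves a factor of two over a fixed threshold. It is an instance of the smoothing in Huber's version of Chebyshev's inequality~\cite{halving}.

\begin{lemma}\label{LEM:test}
Suppose that, given the earlier inputs, each $w_i$ has mean $p$ and variance at most $p(1-p)$. Then $\prob(F\ge\xi)\le2u_n(1)$. If the same holds with $q$ in place of $p$, then $\prob(F<\xi)\le2v_n(1)$. Moreover,
\[
2u_n(1)+2v_n(1)=H_n\le\min\Big\{4R_n,\ \big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)^n\Big\}.
\]
\end{lemma}

\begin{proof}
In the first case, Lemma~\ref{LEM:step} shows that $u_{n-i}(z_i)$ is a supermartingale. Its last value is $F^2$, so $\mean[F^2]\le u_n(1)$. Also
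\[
\prob(F\ge\xi\mid F)=\clip(2F-1/2)\le2F^2,
\]
because $2F^2-2F+1/2=2(F-1/2)^2$. The second case is the same, with $v_{n-i}(z_i)$ and $1-F$.

Since $f_{n,1}=Q_n/(P_n+Q_n)$,
\[
u_n(1)+v_n(1)=\sum_j\frac{P_n(j)Q_n(j)^2+Q_n(j)P_n(j)^2}{(P_n(j)+Q_n(j))^2}=\frac{H_n}{2}.
\]
The last inequality follows from $2xy/(x+y)\le\min\{2x,2y,\sqrt{xy}\}$ and the binomial theorem.
\end{proof}

If $\xi$ is replaced by $1/2$, Markov's inequality gives the same error bounds multiplied by two. All estimates in this paper can therefore be made deterministic, at the cost of doubling their failure bounds.

\subsection{The second step of the algorithm}

From now on $p$ and $q$ are given by~\eqref{EQN:pq}, unless stated otherwise. Put $h=\ln(A/B)$, $\alpha=\arctan c$ and $\beta=\arctan(\epsilon/c)$.

\begin{lemma}\label{LEM:coins}
We have $0<a<b$ and $0<p<q<1$. A random variable on $\{a,b\}$ that equals $b$ with probability $p$ has mean $1-\epsilon$ and standard deviation $c(1-\epsilon)$. With $q$ in place of $p$, these are $1+\epsilon$ and $c(1+\epsilon)$. Furthermore,
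\begin{gather}
p=\frac{1-\sin(\alpha+\beta)}2,\qquad q=\frac{1-\sin(\alpha-\beta)}2,\label{EQN:angles}\\
\sqrt{pq}+\sqrt{(1-p)(1-q)}=(1+\epsilon^2/c^2)^{-1/2},\qquad
\sinh\frac h4=\frac{\epsilon\sqrt{1+c^{-2}}}{\sqrt{1-\epsilon^2}}.\label{EQN:affinity}
\end{gather}
\end{lemma}

\begin{proof}
Since $\epsilon<1$, we have $D<1+c^2$, so $a>0$. The means follow from $b-a=2D$. The identities $D^2-(c^2\pm\epsilon)^2=c^2(1\mp\epsilon)^2$ give the variances, and show that $p,q\in(0,1)$. The addition formula for the sine gives~\eqref{EQN:angles}.

It follows that $p=\sin^2\theta$ and $q=\sin^2(\theta+\beta)$, where $\theta=\pi/4-(\alpha+\beta)/2$ and both angles lie in $(0,\pi/2)$. So the first expression in~\eqref{EQN:affinity} equals $\cos\beta$. Finally,
\[
2\sinh\frac h4=\frac{\sqrt{q(1-p)}-\sqrt{p(1-q)}}{[p(1-p)q(1-q)]^{1/4}}
=\frac{\sin\beta}{c\sqrt{1-\epsilon^2}/(2D)},
\]
which simplifies to the stated formula.
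\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:upper}]
Because $X_i\ge0$, each $w_i$ is nonincreasing in $t$. By Lemma~\ref{LEM:monotone}, so is $\phi(t)$. Hence the estimate succeeds whenever $\phi((1+\epsilon)\mu)=0$ and $\phi((1-\epsilon)\mu)=1$.

At $t=(1+\epsilon)\mu$, Lemma~\ref{LEM:coins} shows that each $w_i$ has conditional mean $p$ and conditional variance at most $p(1-p)$. At $t=(1-\epsilon)\mu$ the same holds with $q$. By Lemma~\ref{LEM:test}, the failure probability is at most $2u_n(1)+2v_n(1)=H_n$. The bounds on $H_n$ follow from that lemma and~\eqref{EQN:affinity}.
\end{proof}

\subsection{The size of the failure bound}

We need estimates of $R_n$ that are uniform in the coins. Write $x\lesssim y$ if $x$ is at most a constant times $y$, and $x\asymp y$ if both $x\lesssim y$ and $y\lesssim x$. In this subsection, constants depend only on an upper bound for $h$.

Let $\psi(x)=\ln(pA^x+(1-p)B^x)$. This function is strictly convex and vanishes at $0$ and $1$. Let $s\in(0,1)$ be its minimizer, so that $C=-\psi(s)$. Define $r_x$ by $\logit r_x=\logit p+xh$, where $\logit y=\ln(y/(1-y))$, and put $r=r_s$. Then $r_0=p$, $r_1=q$, and
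\begin{equation}\label{EQN:psi}
\psi'(x)=hr_x+\ln B,\qquad \psi''(x)=h^2r_x(1-r_x).
\end{equation}
The next lemma is a uniform version of the Bahadur--Rao estimate~\cite{br}.

\begin{lemma}\label{LEM:size}
For any $0<p<q<1$ with $h$ bounded,
\[
s\asymp1-s\asymp1,\qquad C\asymp h^2r(1-r),\qquad R_n\asymp\frac{e^{-nC}}{\sqrt{1+nC}}.
\]
\end{lemma}

\begin{proof}
For $x\in[0,1]$, the logits of $r_x$ and $r$ differ by at most $h$, so $r_x(1-r_x)\asymp r(1-r)$. Expanding $\psi(0)$ and $\psi(1)$ about $s$ gives
\[
C\asymp s^2h^2r(1-r)\asymp(1-s)^2h^2r(1-r).
\]
This proves the first two claims.

Let $S(j)$ be the binomial probabilities with parameters $n$ and $r$, and put $\tau^2=nr(1-r)$. Then $\tau h\asymp\sqrt{nC}$. Since $\psi'(s)=0$, we have $\Lambda_n(j)=e^{h(j-nr)}$. Also $S=e^{nC}P_n\Lambda_n^s$. Therefore
\[
2R_n=e^{-nC}\sum_jS(j)\min\big\{e^{-sh(j-nr)},\,e^{(1-s)h(j-nr)}\big\}.
\]
The sum is at most $1$. It is also $\lesssim1/(\tau h)$, by the standard bound $\max_jS(j)\lesssim1/\tau$ and two geometric series. This gives the upper bound on $R_n$.

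For the lower bound, first suppose $nC\ge K_0$ for a sufficiently large constant $K_0$. Then $\tau$ is large and $\tau\ge1/h$. Stirling's formula gives $S(j)\gtrsim1/\tau$ whenever $|j-nr|\le\tau$. There are $\gtrsim1/h$ integers with $|j-nr|\le\max\{1,1/h\}$, and for each of them the minimum in the sum is $\gtrsim1$. So the sum is $\gtrsim1/(\tau h)$.

If $nC<K_0$, let $n'$ be the first integer with $n'C\ge K_0$. Then $n'C\lesssim1$, because $C\lesssim1$. The error of the best test cannot increase with more flips, so $R_n\ge R_{n'}\gtrsim1$.
\end{proof}

\begin{lemma}\label{LEM:derivative}
Regard $C$ as a function of $c$ and $\epsilon$. Then
\[
\tfrac12\ln(1+\epsilon^2/c^2)\le C\le\ln(1+\epsilon^2/c^2).
\]
Where $h$ is bounded,
\[
C\asymp\frac{\epsilon^2}{c^2},\qquad
\frac{\partial C}{\partial\epsilon}\asymp\frac{\epsilon}{c^2},\qquad
\left|\frac{\partial C}{\partial\ln c}\right|\lesssim\frac{\epsilon}{c^2}.
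\]
\end{lemma}

\begin{proof}
Convexity and $\psi(0)=\psi(1)=0$ give $-\psi(1/2)\le C\le-2\psi(1/2)$. By~\eqref{EQN:affinity} this is the first claim. The same display shows that $\epsilon/c\le\sinh(h/4)$ is bounded, so $C\asymp\epsilon^2/c^2$.

Since $\psi'(s)=0$, we may differentiate $C=-\psi(s)$ with $s$ held fixed. This gives
\[
\frac{\partial C}{\partial p}=-(1-s)\frac{r-p}{p(1-p)},\qquad
\frac{\partial C}{\partial q}=s\frac{q-r}{q(1-q)}.
\]
Both have magnitude $\asymp h$, because $r-p\asymp q-r\asymp hr(1-r)$. By~\eqref{EQN:angles},
\[
\frac{\partial p}{\partial\beta}=\frac{\partial p}{\partial\alpha}=-\sqrt{p(1-p)},\qquad
\frac{\partial q}{\partial\beta}=-\frac{\partial q}{\partial\alpha}=\sqrt{q(1-q)}.
\]
Hence $\partial C/\partial\beta\asymp h\sqrt{r(1-r)}\asymp\epsilon/c$ and $|\partial C/\partial\alpha|\lesssim\epsilon/c$. Finally, $\partial\beta/\partial\epsilon=c/(c^2+\epsilon^2)\asymp1/c$, and the derivatives of $\alpha$ and $\beta$ with respect to $\ln c$ are at most $1/c$ in magnitude.
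\end{proof}

\subsection{Samples of either sign}

When samples can be negative, $\phi(t)$ need not be monotone in $t$. However, $F$ is still monotone in each sample. We first locate $\mu$ roughly, and then hold a tournament of tests in the manner of Birg\'e~\cite{birge}. Both stages use the same $n$ iid samples.

In this subsection, either $(c,\epsilon)$ ranges over the set $\epsilon\le\min\{c,1/2\}$ and constants are absolute, or $(c,\epsilon)$ is fixed and constants may depend on it. In both cases $h$ is bounded, by~\eqref{EQN:affinity}. Put
\[
\ell=\ln\frac{1+\epsilon}{1-\epsilon}\asymp\epsilon.
\]

\begin{lemma}\label{LEM:rough}
There is a number $M$ with $\ell\le M\lesssim\min\{c,1\}$, and an interval $J\subset(0,\infty)$ computed from the samples, such that $\prob(\mu\notin J)\lesssim R_n$. The interval is either empty or has endpoints with ratio at most $e^M$.
\end{lemma}

\begin{proof}
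The mean $\nu$ of $X_i^+$ satisfies $\mu\le\nu\le\sqrt{1+c^2}\,\mu$, and $\mean[(X_i^+)^2]\le(1+c^2)\nu^2$. So Theorem~\ref{THM:upper} applies to the positive parts. Let $\tilde\mu$ be the resulting estimate of $\nu$, and take
\[
J=\left[\frac{\tilde\mu}{(1+\epsilon)\sqrt{1+c^2}},\ \frac{\tilde\mu}{1-\epsilon}\right]\cap(0,\infty).
\]
This proves the lemma, with $M=\ell+\frac12\ln(1+c^2)$, for a fixed pair and for $c<2$.

It remains to treat $c\ge2$ and $\epsilon\le1/2$. Average the samples in $\lfloor n/m\rfloor$ blocks of size $m=\lfloor c^2/2\rfloor\ge c^2/3$. The block averages have relative variance at most $c^2/m\le3$. Apply the construction above to them, with parameters $(c/\sqrt m,\,0.9)$. This allows $M=\ln38$.

For $0\le x\le1/2$ we have $\ln(1+0.81x)\ge2x/3$, and Lemma~\ref{LEM:derivative} gives $C\le1/(4c^2)$. Therefore
\[
\prob(\mu\notin J)\le(1+0.81m/c^2)^{-\lfloor n/m\rfloor/2}\le e^{-(n-m)/(3c^2)}\le2e^{-4nC/3}.
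\]
If there are no blocks, take $J$ empty, and the bound is trivial. By Lemma~\ref{LEM:size}, the right side is $\lesssim R_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:signed}]
If $nC<1$, then $R_n\gtrsim1$ and there is nothing to prove. Otherwise set
\[
N=\lceil nC\rceil+2,\qquad \eta=\ell/N,\qquad c'=ce^\eta,\qquad \epsilon_d=\tanh((d-1)\eta/2)\quad(d\ge N).
\]
Divide $(0,\infty)$ into cells $I_j=[e^{j\eta},e^{(j+1)\eta})$, for $j\in\mathbb Z$.

\emph{Comparing two cells.} For $d\ge N$, let $\mu_0=e^{(j+1)\eta}$ and $\mu_1=e^{(j+d)\eta}$. Then $(1+\epsilon_d)\mu_0=(1-\epsilon_d)\mu_1$. Run Step~1 with parameters $(c',\epsilon_d)$ and with this common value as $t$. Declare that $I_{j+d}$ beats $I_j$ if $\phi(t)=1$, and that $I_j$ beats $I_{j+d}$ otherwise.

If $\mu\in I_j$, the variables $X_i+\mu_0-\mu\ge X_i$ have mean $\mu_0$ and standard deviation at most $c'\mu_0$. If $\mu\in I_{j+d}$, the variables $X_i+\mu_1-\mu\le X_i$ have mean $\mu_1$ and standard deviation at most $c'\mu_1$. Apply Lemma~\ref{LEM:test} to the shifted variables, and then Lemma~\ref{LEM:monotone}. It follows that the cell containing $\mu$ loses to at least one of the two cells at distance $d$ with probability at most $4R_n(c',\epsilon_d)$.

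\emph{The estimate.} Call a cell a candidate if it meets $J$. Call a candidate a survivor if it beats every candidate at distance $N$ or more. Any two survivors are at distance at most $N-1$. Return $\hat\mu=(1+\epsilon)e^{j\eta}$, where $I_j$ is the lowest survivor, or return $0$ if there is none.

If the cell containing $\mu$ survives, then $e^{j\eta}\le\mu<e^{j\eta+\ell}$, and the estimate succeeds. Two candidates at distance $d$ satisfy $(d-1)\eta\le M$. The comparisons do not depend on $J$, so a union bound gives
\begin{equation}\label{EQN:union}
\prob(|\hat\mu-\mu|>\epsilon\mu)\le\prob(\mu\notin J)+4\sum_{d\ge N,\ (d-1)\eta\le M}R_n(c',\epsilon_d).
\end{equation}

\emph{Bounding the sum.} Consider parameter pairs in $[c,c']\times[\epsilon_N,\tanh(M/2)]$. This rectangle contains $(c,\epsilon)$ and every pair in the sum. On it, \eqref{EQN:affinity} gives
\[
\sinh(h/4)\le\sinh(M/2)\sqrt{1+c^{-2}}\lesssim1,
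\]
so Lemmas~\ref{LEM:size} and~\ref{LEM:derivative} apply uniformly. We also have
\[
c'\asymp c,\qquad \epsilon/2\le\epsilon_N\le\epsilon\le\epsilon_N+\eta/2,\qquad \epsilon_d-\epsilon_N\gtrsim(d-N)\eta.
\]
Move from $(c,\epsilon)$ to $(c,\epsilon_N)$, then to $(c',\epsilon_N)$, and then to $(c',\epsilon_d)$. Lemma~\ref{LEM:derivative} gives positive constants $K_1$ and $\gamma$ with
\[
C(c',\epsilon_d)\ge C+\frac{\epsilon\eta}{c^2}\big[\gamma(d-N)-K_1\big].
\]
Now $n\epsilon\eta/c^2\asymp nC/N\asymp1$, and $C(c',\epsilon_d)\asymp\epsilon_d^2/c^2\gtrsim C$. By Lemma~\ref{LEM:size},
\[
R_n(c',\epsilon_d)\lesssim e^{-\gamma'(d-N)}R_n
\]
for a constant $\gamma'>0$. Summing in~\eqref{EQN:union} and using Lemma~\ref{LEM:rough} completes the proof.
\end{proof}

\section{Lower bound on the number of samples}\label{SEC:lower}

The lower bound is the usual reduction to a test between two distributions, applied to the pair in Lemma~\ref{LEM:coins}.

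\begin{proof}[Proof of Theorem~\ref{THM:lower}]
Take $\epsilon<\epsilon'<1$, and consider the two distributions of Lemma~\ref{LEM:coins} for the parameters $(c,\epsilon')$. Both are positive and two-valued, with $\sigma=c\mu$. Their means are $1-\epsilon'$ and $1+\epsilon'$.

Since $(1+\epsilon)(1-\epsilon')<(1-\epsilon)(1+\epsilon')$, no value of $\hat\mu$ succeeds for both. So any estimate gives a test between the two coins whose error probabilities are at most its failure probabilities. The number of heads is sufficient, so the two error probabilities of any test sum to at least $2R_n(c,\epsilon')$. Now let $\epsilon'$ decrease to $\epsilon$ and use continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:count}]
By Theorems~\ref{THM:upper}--\ref{THM:signed} and Lemma~\ref{LEM:size}, the optimal failure probability for either class is $\asymp e^{-\Gamma(nC)}$, where $\Gamma(x)=x+\frac12\ln(1+x)$. With $L=\ln(1/\delta)$, we have $\Gamma(L-\frac12\ln L)=L+O(1)$. Since $\Gamma'\ge1$ and $C\lesssim1$, the least admissible $n$ satisfies $nC=L-\frac12\ln L+O(1)$.

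For the expansion of $C$, fix $c$ and let $\epsilon\to0$. Put $\rho=r_{1/2}$. By~\eqref{EQN:psi},
\[
\psi''(1/2)=h^2\rho(1-\rho),\qquad \psi'''(1/2)=h^3\rho(1-\rho)(1-2\rho),
\]
and the $k$th derivative of $\psi$ is $O(h^k)$ for $k\ge2$. Expanding $\psi(1)-\psi(0)=0$ about $1/2$ gives $\psi'(1/2)=-\psi'''(1/2)/24+O(h^5)$. Hence $s-1/2=O(h)$, and
\[
C=-\psi(1/2)+\frac{\psi'(1/2)^2}{2\psi''(1/2)}+O(h^6)
=-\psi(1/2)+\frac{h^4\rho(1-\rho)(1-2\rho)^2}{1152}+O(h^6).
\]
By Lemma~\ref{LEM:coins}, $1-2\rho\to c/\sqrt{1+c^2}$ and $h\sim4\epsilon\sqrt{1+c^{-2}}$. Therefore
\[
C=\frac12\ln\Big(1+\frac{\epsilon^2}{c^2}\Big)+\frac{\epsilon^4}{18c^2}+o(\epsilon^4).
\]
Taking reciprocals gives the result.
\end{proof}

The last display shows that, for relative error, the optimal rate exceeds the Hellinger rate that is optimal for absolute error~\cite{vpz}.

It also qualifies the lower bound in Theorem~2 of the arXiv version of~\cite{huber17}. That bound already contains a $\ln\ln(1/\delta)$ term, but has coefficient $2c^2\epsilon^{-2}$ for every fixed $\epsilon$. When $c^2>9/2$ and $\epsilon$ is small, $1/C<2c^2\epsilon^{-2}$. So that coefficient is correct only to leading order as $\epsilon\to0$. The argument there compares normal distributions with equal variances and different means, and these do not have the same relative variance.

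\section{Applications}\label{SEC:applications}

The product estimators used for self-reducible counting problems~\cite{jvv} are nonnegative. Theorem~\ref{THM:upper} can therefore replace the final averaging step in each of them. Since it uses only conditional moments, the sampler may also be retuned after every draw, provided it stays unbiased and keeps the variance bound.

\subsection{Gibbs distributions}

The method of~\cite{gibbs} expresses a ratio of partition functions as $\mean[Y]/\mean[Y']$, where $Y$ and $Y'$ are positive with relative variance at most a known $c^2$. Let $\epsilon'=(1-\sqrt{1-\epsilon^2})/\epsilon\ge\epsilon/2$, so that
\[
\left(\frac{1+\epsilon'}{1-\epsilon'}\right)^2=\frac{1+\epsilon}{1-\epsilon}.
\]
Take $(\epsilon',\delta/2)$-approximations of the two means, and multiply their ratio by $\sqrt{1-\epsilon^2}$. The result is an $(\epsilon,\delta)$-approximation of the ratio. By Theorem~\ref{THM:upper}, at most $\lceil(8c^2\epsilon^{-2}+1)\ln(2/\delta)\rceil$ draws of each variable are needed.

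\subsection{Absolute error with a known variance bound}

The same test applies to the problem studied in~\cite{catoni,vpz}, with no sign condition.

\begin{theorem}
Let $\sigma,\Delta>0$ and $E=\sqrt{\sigma^2+\Delta^2}$. Form $R_n$ and $H_n$ from the coins $p=\frac12-\frac{\Delta}{2E}$ and $q=\frac12+\frac{\Delta}{2E}$. Consider real-valued samples with conditional mean $\mu\in\real$ and conditional variance at most $\sigma^2$. For every $n$, the minimax value of $\prob(|\hat\mu-\mu|>\Delta)$ lies between $R_n$ and $H_n\le4R_n$. The same holds for iid samples. For $\Delta\le\sigma$, this value is within absolute constant factors of
\[
\frac{(1+\Delta^2/\sigma^2)^{-n/2}}{\sqrt{1+n\Delta^2/\sigma^2}}.
\]
\end{theorem}

\begin{proof}
Run the algorithm with $w_i=\frac12+(X_i-t)/(2E)$ and $t\in\real$. These inputs decrease in $t$ whatever the signs of the samples. At $t=\mu+\Delta$ and $t=\mu-\Delta$, they satisfy the first and second hypotheses of Lemma~\ref{LEM:test}, respectively. The upper bound follows as in Theorem~\ref{THM:upper}.

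For the lower bound, use the two distributions on $\{\pm\sqrt{\sigma^2+\Delta'^2}\}$ with means $\pm\Delta'$. Both have variance $\sigma^2$. Argue as in Theorem~\ref{THM:lower}, and let $\Delta'$ decrease to $\Delta$.

By symmetry $s=1/2$, so $C=\frac12\ln(1+\Delta^2/\sigma^2)$. When $\Delta\le\sigma$, $h$ is bounded, and Lemma~\ref{LEM:size} gives the last claim.
\end{proof}

The corresponding two-sided bound in~\cite{vpz} is $2(1+\Delta^2/\sigma^2)^{-n/2}$. The theorem supplies the missing square-root factor and shows that no further unbounded factor can be gained.

\end{document}
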